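# False peaks in Gaussian-smoothed maps from clumpy data: an asymptotically sharp bound for arbitrary positions and symmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The significance of a peak in a smoothed map is commonly estimated by treating the noise as a homogeneous Gaussian random field. This approximation presupposes dense, evenly distributed measurements with well-behaved errors. We show that, for a Gaussian weight function and a self-normalized signal-to-noise map, the resulting false-alarm probability remains an upper bound without these assumptions, up to a factor that tends to one at high thresholds. The positions can be arbitrary inside a convex field of any dimension, provided the field contains a ball whose radius is the smoothing length. The errors need only be independent and symmetric. The factor depends on the threshold and the dimension alone, and the bound is attained in the limit of large, densely sampled fields. We also prove a bound that holds simultaneously for all smoothing lengths, so that the smoothing can be chosen from the data. Finally, we show that the first bound survives, up to a constant, for a class of broader weights, and that it fails by arbitrarily large factors for every weight that decays faster than all Gaussians.

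## 1. Introduction

Maps are usually made in order to find something in them. An observer smooths a set of noisy measurements, looks for the highest peak, and must then decide whether noise alone could have produced it. The variance of the map does not settle this question, because the position of the peak, and often the smoothing length too, are chosen after seeing the data.

In astronomy there is a further difficulty. Measurements are tied to stars or galaxies, which cluster, leave voids, and are lost behind masks. Their errors differ from object to object and often have poorly known tails.

Lombardi & Schneider (2001, 2002) studied the map obtained from measurements $\hat f_n=f(x_n)+\epsilon_n$ at positions $x_n$ by moving weights,

$$\tilde f(\theta)=\frac{\sum_n \hat f_n\,w(\theta-x_n)}{\sum_n w(\theta-x_n)}. \tag{1}$$

They found its exact average and covariance for Poisson distributed positions. Lombardi & Schneider (2003) extended these results to finite fields, non-uniform densities and variances, and position dependent weights. Here we allow for the same irregularities and study the maximum of the noise. We use the self-normalized signal-to-noise map of the residuals,

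$$Z(\theta)=\frac{\sum_n \epsilon_n\,w(\theta-x_n)}{\bigl[\sum_n \epsilon_n^2\,w^2(\theta-x_n)\bigr]^{1/2}},\qquad M=\sup_{\theta\in\Omega}Z(\theta), \tag{2}$$

where $\Omega$ is the observed field and $0/0=0$. Under a null hypothesis that specifies $f$, this map can be computed from the data. Except in Sect. 3.3, the weight is the Gaussian $w(x)=\exp(-|x|^2/\ell^2)$.

The usual treatment replaces $Z$ by a homogeneous Gaussian field (Adler 1981; Bond & Efstathiou 1987; van Waerbeke 2000). In $d$ dimensions, the expected number of peaks above a high threshold $u$ is then approximately

$$\mathcal E(u)=\frac{|\Omega|}{\ell^d}\,\frac{u^{d-1}e^{-u^2/2}}{(2\pi)^{(d+1)/2}}, \tag{3}$$

where $|\Omega|$ is the volume of the field. The false-alarm probability is approximately $1-e^{-\mathcal E(u)}$.

In this paper we make only two hypotheses:

1. The field $\Omega\subset\mathbb R^d$ is compact and convex, and contains a ball of radius $\ell$. The positions are finitely many points of $\Omega$, deterministic or random.
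2. Given the positions, the errors are independent, and each is distributed symmetrically about zero.

The positions may be clustered in any way and may avoid any part of $\Omega$. The errors may all have different distributions and need have no moments. We prove three results.

- (*i*) At high thresholds, $1-e^{-\mathcal E(u)}$ bounds the false-alarm probability of all such catalogs, with a relative error that vanishes uniformly (Theorem 1). The bound is asymptotically attained.
- (*ii*) A slightly larger bound holds when the smoothing length is also scanned (Theorem 2).
- (*iii*) A bound of the order of (3) holds for radial, non-increasing weights with $-\nabla^2\ln w$ bounded above. No such bound exists for weights lighter than all Gaussians (Theorem 3).

Limit laws for the maximum of a kernel estimate go back to Bickel & Rosenblatt (1973a) and, for the map (1), to Johnston (1982). These results and their modern forms (Chernozhukov et al. 2014) rest on Gaussian approximation, as does recent work on self-normalized sums in high dimension (Su & Zhao 2026). They need many objects per sum and conditions on the errors. The tube formula (Sun & Loader 1994) allows irregular positions, but it is derived for Gaussian errors and its constants depend on the catalog.

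At a single point $\theta$, Efron (1969) observed that symmetry reduces (2) to a sum of random signs. Pinelis (2012) proved that the worst possible tail of such a sum is asymptotic to the Gaussian tail. Theorem 1 is the corresponding statement for a whole map. Bounds over all scales are known for Gaussian white noise (Siegmund & Worsley 1995; Dümbgen & Spokoiny 2001), and signs or self-normalization have been used for scans along a line (Dümbgen & Johns 2004; Walther 2021). We know of no earlier sharp bound for a map in several dimensions that is uniform in both the positions and the error distributions.

Section 2 derives the two bounds. Section 3 discusses their normalization, their sharpness, and their dependence on the weight function. Section 4 gives the conclusions. Two lemmas on random signs are proved in Appendix A.

## 2. Main results

We use $\ell$ as the unit of length. The positive constants $c$ and $C$ depend only on $d$, unless a subscript indicates otherwise. We write $\Psi(u)$ for the standard normal tail and $J^r$ for the $r$-neighborhood of a set $J$. Hypothesis 1 implies

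$$|\Omega^r|\le(1+r)^d|\Omega|. \tag{4}$$

### 2.1. Random signs

We condition on the positions and on all $|\epsilon_n|$, and discard the objects with $\epsilon_n=0$. If none remains there is nothing to prove. Otherwise

$$Z(\theta)=a(\theta)\cdot s,\qquad a_n=\sqrt{p_n},\qquad p_n(\theta)=\frac{\epsilon_n^2w^2(\theta-x_n)}{\sum_i\epsilon_i^2w^2(\theta-x_i)}, \tag{5}$$

where the $s_n=\pm1$ are independent fair signs and $a(\theta)$ is a unit vector. Our upper bounds will not depend on the conditioned values, so they also hold unconditionally.

For a set $T$ of unit vectors, let $\mathcal P(T,\delta)$ be the largest number of its elements at mutual distances at least $\delta$. The first lemma converts a bound on this number into a bound on a probability.

**Lemma 1.** *Let $u\ge4$ and $k\in\{d,d+1\}$. Suppose that $\mathcal P(T,\delta)\le A\delta^{-k}$ for $0<\delta\le1/u$. Then*

$$P\Bigl(\sup_{a\in T}a\cdot s>u\Bigr)\le CAu^k\Psi(u). \tag{6}$$

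*Moreover, for each $\gamma\in(0,1)$ there is $\kappa=\kappa(\gamma,d)>0$ with the following property. If every element of $T$ lies within $\kappa/u$ of a finite set $T'$ of unit vectors, then*

$$P\Bigl(\sup_{a\in T}a\cdot s>u,\ \max_{a\in T'}a\cdot s\le u-\gamma/u\Bigr)\le\gamma Au^k\Psi(u). \tag{7}$$

The second lemma gives the precise constant for finitely many nearby vectors.

**Lemma 2.** *Along a sequence $u\to\infty$, let $a^0,\dots,a^k$ be unit vectors, with $k$ fixed and any number of components. Put $b^j=u(a^j-a^0)$. Suppose that $b^i\cdot b^j\to\beta_i\cdot\beta_j$ for some $\beta_0,\dots,\beta_k\in\mathbb R^d$, and that $\|b^j\|_4^4=O(\|a^0\|_\infty^2)$. Then*

$$\limsup\frac{P(\max_j a^j\cdot s>u)}{\Psi(u)}\le(2\pi)^{-d/2}\int_{\mathbb R^d}\max_j e^{-|y-\beta_j|^2/2}\,\mathrm dy. \tag{8}$$

### 2.2. Non-uniform positions

For a Gaussian weight, the $p_n$ form an exponential family. We write it in a form that will also cover variable smoothing lengths:

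$$p_n(\zeta)=q_n\,e^{4[\zeta\cdot\hat x_n-\Lambda(\zeta)]},\qquad \Lambda(\zeta)=\tfrac14\ln\sum_nq_ne^{4\zeta\cdot\hat x_n}, \tag{9}$$

with $\zeta,\hat x_n\in\mathbb R^k$ and $q_n>0$. The function $\Lambda$ is smooth and convex.

At a fixed smoothing length we have $k=d$, $\zeta=\theta$, $\hat x_n=x_n$, and $q_n=\epsilon_n^2e^{-2|x_n|^2}$. The derivatives of $\Lambda$ are then

$$m=\nabla\Lambda=\sum_np_nx_n,\qquad g=\nabla^2\Lambda=4\sum_np_n\,y_ny_n^{\mathsf T},\qquad y_n=x_n-m. \tag{10}$$

Since $\nabla a_n=2a_ny_n$, the matrix $g$ is also the covariance of $\nabla Z$. In the homogeneous theory $g=I$. For clumpy data, $g$ can be arbitrarily large in some places and nearly zero in others.

It cannot, however, be large on average. Let $K\supset\Omega$ be compact and convex. The map $\theta\mapsto(\theta+m)/2$ is the gradient of a strictly convex function, so it is one-to-one. It sends $K$ into itself because $m\in\Omega$. Its Jacobian therefore satisfies $\int_K\det[(I+g)/2]\,\mathrm d\theta\le|K|$. Comparing eigenvalues, we obtain

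$$\int_K\sqrt{\det g}\,\mathrm d\theta\le|K|,\qquad\int_K\operatorname{tr}g\,\mathrm d\theta\le2^d|K|. \tag{11}$$

This change of coordinates is due to Minty (1962). The identification of $g$ with a Hessian, and inequalities of the first type in (11), are known from the study of real zeros of random exponential sums (Malajovich & Rojas 2004; Malajovich 2022).

Equation (11) does not by itself bound a probability. The map $Z$ has no uniform smoothness, and it may be dominated by a few objects, so that it is far from Gaussian. The next two subsections deal with these obstacles.

### 2.3. Number of distinguishable points

Return to the general family (9), and define

$$D(\zeta',\zeta)=\Lambda(\zeta')-\Lambda(\zeta)-(\zeta'-\zeta)\cdot\nabla\Lambda(\zeta)\ge0.$$

Then

$$a_n(\zeta')=a_n(\zeta)\exp\bigl[2(\zeta'-\zeta)\cdot(\hat x_n-\nabla\Lambda(\zeta))-2D(\zeta',\zeta)\bigr]. \tag{12}$$

Jensen's inequality gives $a(\zeta')\cdot a(\zeta)\ge e^{-2D}$, and hence

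$$|a(\zeta')-a(\zeta)|^2\le4D(\zeta',\zeta). \tag{13}$$

Let $Q$ be a positive definite quadratic form, and put $\Xi=\Lambda+Q$. Suppose that the vectors $a(\zeta_i)$ are at mutual distances at least $\delta$. With $h=\delta^2/64$, we attach two convex bodies to each $\zeta_i$:

$$S_i=\{\zeta:D(\zeta,\zeta_i)+Q(\zeta-\zeta_i)\le h\},\qquad G_i=\nabla\Xi(\zeta_i)+h\,(S_i-S_i)^\circ. \tag{14}$$

Here $^\circ$ denotes the polar body.

**Lemma 3.** *On $S_i$ we have $|a(\zeta)-a(\zeta_i)|\le\delta/4$, and the average of $\nabla\Xi$ over $S_i$ is $\nabla\Xi(\zeta_i)$. The $S_i$ are disjoint. The $G_i$ are disjoint, and $G_i\subset\nabla\Xi(S_i)$. Finally,*

$$|S_i|\,|G_i|\ge c_k\,\delta^{2k}. \tag{15}$$

*Proof.* The first claim follows from (13), and it implies that the $S_i$ are disjoint.

The function $D_i(\zeta)=D(\zeta,\zeta_i)+Q(\zeta-\zeta_i)$ has gradient $\nabla\Xi-\nabla\Xi(\zeta_i)$ and equals $h$ on $\partial S_i$. By the divergence theorem, this gradient integrates to zero over $S_i$.

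If $y\in h(S_i-S_i)^\circ$, the function $D_i(\zeta)-y\cdot(\zeta-\zeta_i)$ vanishes at $\zeta_i$ and is non-negative on $\partial S_i$. It thus has an interior minimum, where $\nabla\Xi=\nabla\Xi(\zeta_i)+y$. This proves $G_i\subset\nabla\Xi(S_i)$. Since $\nabla\Xi$ is one-to-one, the $G_i$ are disjoint.

Equation (15) follows from the Rogers–Shephard inequality $|S-S|\le4^k|S|$ and from Mahler's inequality $|K||K^\circ|\ge4^k/(k!)^2$ for origin-symmetric convex bodies (see Schneider 2014). ∎

The polar inclusion is a classical device of Aleksandrov (see Gutiérrez 2001). Volume products were used in a similar way by Arya et al. (2012) to approximate convex bodies by polytopes.

At a fixed smoothing length, take $Q=|\theta|^2/2$. Let $\delta\le1$, and let the $\zeta_i$ lie in a set $J\subset\Omega$. Then $S_i\subset J^\delta$ and $G_i\subset2\Omega^1$. We sum the square roots of (15) and apply the Cauchy–Schwarz inequality and (4). The result is

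$$\mathcal P\bigl(a(J),\delta\bigr)\le C\,\delta^{-d}\sqrt{|J^\delta|\,|\Omega|}. \tag{16}$$

A small part of the field therefore contains few distinguishable points, however rapidly the map varies there.

### 2.4. Regular and irregular points

Fix $0<r\le1/2$. We call $\theta\in\Omega$ *regular* if $D(\theta+\phi,\theta)\le1$ for all $|\phi|\le r$. Let $J$ be the set of the remaining points.

Take $\theta\in J$. The function $\phi\mapsto D(\theta+\phi,\theta)$ is convex and non-negative, and it exceeds $1$ at some $\phi_0$ with $|\phi_0|\le r$. Its average over the ball of radius $r$ about $\phi_0$ exceeds $1$, so its average over $|\phi|\le2r$ exceeds $2^{-d}$.

Its average over the sphere $|\phi|=t$ is a convex, non-decreasing function of $t$ that vanishes at $t=0$. The derivative of this function at $t=2r$ is thus at least $2^{-d}/(2r)$. By the divergence theorem,

$$\int_{|\phi|\le2r}\operatorname{tr}g(\theta+\phi)\,\mathrm d\phi\ge c\,r^{d-2}.$$

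By (11) with $K=\Omega^1$, a maximal $4r$-separated subset of $J$ has at most $Cr^{2-d}|\Omega|$ elements. The balls of radius $5r$ about them cover $J^r$, so $|J^r|\le Cr^2|\Omega|$. Equations (16) and (6) now give

$$P\Bigl(\sup_JZ>u\Bigr)\le Cr\,\mathcal E(u)\qquad\text{for }u\ge\max(4,1/r). \tag{17}$$

At a regular point, instead, (12) gives $\sum_np_ne^{4\phi\cdot y_n}=e^{4D}\le e^4$ for $|\phi|\le r$. Taking $\phi$ along the coordinate axes, we find

$$\sum_np_n\exp\bigl(4r|y_n|/\sqrt d\bigr)\le2d\,e^4. \tag{18}$$

In particular $\|g(\theta)\|\le C_r$.

Let $t$ range over a fixed bounded set, and put $b(t)=u[a(\theta+t/u)-a(\theta)]$. Equation (18) and the identity $\sum_n p_ny_n=0$ imply $D(\theta+t/u,\theta)=O(u^{-2})$. A Taylor expansion of (12) then gives

$$|b_n(t)-2a_n\,t\cdot y_n|\le O(u^{-1})\,a_n\,(1+|y_n|^2)\,e^{2|t||y_n|/u}.$$

Using (18) again, we obtain for large $u$

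$$b(t)\cdot b(t')=t^{\mathsf T}g(\theta)\,t'+O(u^{-1}),\qquad\|b(t)\|_4^4=O\bigl(\|a(\theta)\|_\infty^2\bigr), \tag{19}$$

$$g(\theta+t/u)=g(\theta)+O(u^{-1}). \tag{20}$$

The implied constants depend only on $d$, $r$, and the range of $t$. Equation (19) supplies the hypotheses of Lemma 2.

### 2.5. Final solution: fixed smoothing length

**Theorem 1.** *For each $d$ there is a function $\xi_d(u)$, tending to zero as $u\to\infty$, with the following property. For the Gaussian weight, under Hypotheses 1 and 2, and for all $u\ge4$,*

$$P(M>u)\le\bigl[1+\xi_d(u)\bigr]\bigl[1-e^{-\mathcal E(u)}\bigr]. \tag{21}$$

*Proof.* Equation (16), applied to the whole field, and Eq. (6) give $P(M>u)\le C\mathcal E$. Since also $P(M>u)\le1$, Eq. (21) holds with a bounded $\xi_d$. It remains to treat large $u$. We divide the field into small cells, as in Pickands (1969).

Fix $\gamma\in(0,1/2]$, put $r=\gamma$, and fix a large number $K$. Below, "for large $u$" and $o(1)$ are uniform over all fields and catalogs.

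Set $u'=u-\gamma/u$. We tile space by cubes $U$ of side $K/u'$ and keep those that contain a regular point $\theta_U$. By (20), $a$ is $C_r$-Lipschitz on each such cube for large $u$. We can thus choose in $U$ a grid, with a number of points independent of $u$, whose image under $a$ comes within $\kappa(\gamma,d)/u$ of every element of $a(U)$.

Let $E_U$ be the event that $Z>u'$ at some point of this grid. We apply (7) and (16) to the regular points, and (17) to the others. This gives

$$P(M>u)\le P\Bigl(\bigcup_UE_U\Bigr)+C\gamma\,\mathcal E. \tag{22}$$

We claim that, for large $u$,

$$P(E_U)\le(2\pi)^{-d/2}\,\Psi(u')\Bigl[K^d\sqrt{\det g(\theta_U)}+C_rK^{d-1}\Bigr]. \tag{23}$$

Consider any sequence of catalogs and cubes with $u\to\infty$, and write the grid points as $\theta_U+t_j/u'$. After passing to a subsequence, the $t_j$ and $g(\theta_U)$ converge. By (19), Lemma 2 applies at the threshold $u'$, with $a^0=a(\theta_U)$ and $\beta_j=g^{1/2}t_j$.

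The $\beta_j$ lie in a parallelepiped $\Pi$ of volume $K^d\sqrt{\det g}$ and diameter at most $C_rK$. Steiner's formula bounds the integral in (8) by

$$\int e^{-\operatorname{dist}(y,\Pi)^2/2}\,\mathrm dy\le|\Pi|+C(1+\operatorname{diam}\Pi)^{d-1}.$$

If $C_r$ in (23) is large enough, no sequence can therefore violate that inequality. This proves the claim.

The cubes lie in $\Omega^\delta$ with $\delta=K\sqrt d/u'$, and $K^d=u'^d|U|$. Summing (23) and using (20), (11), and (4), we find

$$\sum_UP(E_U)\le\frac{u'^d\Psi(u')}{(2\pi)^{d/2}}\,|\Omega|\Bigl[1+\frac{C_r}K+o(1)\Bigr]=e^\gamma\mathcal E\Bigl[1+\frac{C_r}K+o(1)\Bigr].$$

This is at most $(1+3\gamma)\mathcal E$ if first $K$ and then $u$ are taken large.

Since $a_n\ge0$, each event $E_U$ is increasing in the signs. Harris's (1960) inequality states that decreasing events of independent variables are positively correlated. Since $\max_UP(E_U)\to0$ by (23), it gives

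$$P\Bigl(\bigcap_UE_U^{\,c}\Bigr)\ge\prod_U\bigl[1-P(E_U)\bigr]\ge e^{-(1+4\gamma)\mathcal E}$$

for large $u$. Together with (22), this yields $P(M>u)\le1-e^{-\mathcal E}+C\gamma\mathcal E$.

Finally, we use $1-e^{-\mathcal E}\ge\mathcal E/(1+\mathcal E)$. If $\mathcal E\le\gamma^{-1/2}$, the last bound is at most $(1+C\sqrt\gamma)(1-e^{-\mathcal E})$. If $\mathcal E>\gamma^{-1/2}$, then $(1+\sqrt\gamma)(1-e^{-\mathcal E})\ge1$ and there is nothing to prove. Since $\gamma$ is arbitrary, the theorem follows. ∎

### 2.6. Final solution: free smoothing length

We now restore the unit of length. Let $Z_\ell$ be the map (2) with smoothing length $\ell$, and put $A_\ell=3+|\Omega|/\ell^d$.

**Theorem 2.** *For Gaussian weights, under Hypotheses 1 and 2, and for all $u\ge4$,*

$$P\Bigl(\sup_{\ell'\ge\ell}\ \sup_{\theta\in\Omega}Z_{\ell'}(\theta)>u\Bigr)\le C\,A_\ell\sqrt{\ln A_\ell}\;u^de^{-u^2/2}. \tag{24}$$

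*Moreover, let $\ell_0$ be the inradius of $\Omega$ and let $t\ge0$. With probability at least $1-Ce^{-t/4}$,*

$$Z_\ell^2(\theta)\le2\ln A_\ell+(d+5)\ln\ln A_\ell+t\qquad\text{for all }\theta\in\Omega,\ 0<\ell\le\ell_0. \tag{25}$$

Because (25) holds simultaneously, it applies to any position dependent smoothing length $\ell(\theta)\le\ell_0$, even one chosen from the measurements.

*Proof.* For (24) we again set $\ell=1$. By John's theorem, $\Omega$ lies in an ellipsoid of volume at most $d^d|\Omega|$. We can therefore assume that $\Omega=\{x:x\cdot Bx\le1\}$ with $0<B\le I$. Then $\operatorname{diam}\Omega\le C|\Omega|$.

Put $\tau=\ell'^{-2}$ and $\eta=\tau\theta$. The weights have the form (9), with

$$k=d+1,\qquad \zeta=(\eta,\tau)\in\Omega\times[0,1],\qquad\hat x_n=(x_n,-|x_n|^2/2),\qquad q_n=\epsilon_n^2.$$

Let $m=\sum_np_nx_n$ and $v=\sum_np_n|x_n-m|^2$. For two members of the family,

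$$m-m'=\sum_n(a_n-a_n')(a_n+a_n')\Bigl(x_n-\frac{m+m'}2\Bigr).$$

The Cauchy–Schwarz inequality therefore gives

$$|m-m'|^2\le|a-a'|^2\,\bigl(2v+2v'+|m-m'|^2\bigr). \tag{26}$$

We apply Lemma 3 with $\delta\le1$ and $Q=\eta\cdot B\eta+\tau^2$. All the $S_i$ lie in $\mathcal D=2\Omega\times[-2,2]$, and

$$\nabla\Xi=(y,y'),\qquad y=m+2B\eta,\qquad y'=2\tau-\tfrac12(|m|^2+v).$$

The variance $v$ can be as large as the square of the size of the field, so the plain volume of $\nabla\Xi(\mathcal D)$ is too large for our purpose. We therefore weight the two volumes in (15), using the concave function $\omega(y,y')=33-2y'-|y|^2$. On $\mathcal D$ we have $|m\cdot B\eta|\le2$ and $|B\eta|\le2$, so

$$1+v\le\omega(\nabla\Xi)\le49+v. \tag{27}$$

Let the index $i$ denote values at $\zeta_i$, with $\omega_i=\omega(\nabla\Xi(\zeta_i))$. The body $G_i$ is symmetric about $\nabla\Xi(\zeta_i)$, and $\omega$ is concave and positive on it. Hence $\omega\le2\omega_i$ on $G_i$.

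Next, let $\langle\cdot\rangle$ denote the average over $S_i$. Since $\langle\nabla\Xi\rangle=\nabla\Xi(\zeta_i)$, we have

$$\omega_i=\langle\omega(\nabla\Xi)\rangle+\langle|y-y_i|^2\rangle.$$

On $S_i$ we have $|a-a(\zeta_i)|\le1/4$, so (26) gives

$$|y-y_i|^2\le2|m-m_i|^2+1\le\tfrac4{15}(v+v_i)+1.$$

As $v_i\le\omega_i$, it follows from (27) that $\omega_i\le C\langle1+v\rangle$. Combining the two estimates with (15), we obtain

$$\int_{S_i}(1+v)\,\mathrm d\zeta\;\int_{G_i}\frac{\mathrm dy\,\mathrm dy'}\omega\ge c\,\delta^{2(d+1)}. \tag{28}$$

We now sum each factor over $i$. At fixed $\tau$, the map $\eta\mapsto\eta+m$ is one-to-one from $2\Omega$ into $3\Omega$. Its Jacobian is $\det(I+\nabla_\eta^2\Lambda)\ge1+v$. The first factors therefore add up to at most $C|\Omega|$.

On $\nabla\Xi(\mathcal D)$ we have $y\in5\Omega$ and $1\le\omega\le49+(\operatorname{diam}\Omega)^2$. Integrating first over $y'$, we see that the second factors add up to at most $C|\Omega|\ln A_1$.

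By the Cauchy–Schwarz inequality, the number of points $\zeta_i$ is at most $C|\Omega|\sqrt{\ln A_1}\,\delta^{-(d+1)}$. Equation (6) now gives (24).

For (25) we may assume $t\ge16$. For $j\ge0$, let $\ell_j=2^{-j}\ell_0$, and let $u_j^2$ be the right-hand side of (25) at $\ell_j$. A violation with $\ell_{j+1}\le\ell\le\ell_j$ requires $|Z_\ell(\theta)|>u_j$. By (24) at $\ell_{j+1}$, and by symmetry, this has probability at most

$$C\,(\ln A_{\ell_j})^{-2}\,(1+t)^{d/2}\,e^{-t/2}.$$

Since $\ln A_{\ell_j}\ge c(j+1)$, the sum over $j$ is at most $Ce^{-t/4}$. ∎

## 3. Properties

### 3.1. Normalization

Suppose that the errors are Gaussian with known variances $\sigma_n^2$. Then all our upper bounds also hold with $\sigma_n^2$ in place of $\epsilon_n^2$ in the denominator of (2). To see this, replace each object by $k$ coincident objects with errors $\pm\sigma_n/\sqrt k$, and let $k\to\infty$. The vector of summed errors converges in distribution to the Gaussian one. The exceedance events are open sets in this vector, so the bounds pass to the limit.

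If the errors are independent and skewed, but equally likely to be positive or negative, the bounds apply to the map built from $\operatorname{sign}\epsilon_n$.

### 3.2. Limit of high densities

The constant in Theorem 1 cannot be improved.

**Proposition.** *Let $\ell=1$ and $\Omega=[0,L]^d$. Let $L,u\to\infty$ in such a way that $\mathcal E(u)\to\lambda\in(0,\infty)$. Then the supremum of $P(M>u)$ over all catalogs that satisfy Hypotheses 1 and 2 tends to $1-e^{-\lambda}$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, take a homogeneous Poisson catalog of density $\rho$ with errors $\pm1$. As $\rho\to\infty$, the finite-dimensional distributions of $Z$ converge to those of

$$Z^\Omega(\theta)=\int_\Omega w(\theta-x)\,\mathrm dW(x)\Big/\Bigl[\int_\Omega w^2(\theta-x)\,\mathrm dx\Bigr]^{1/2},$$

where $\mathrm dW$ is white noise. The supremum in question is thus at least $P(\max_\Omega Z^\Omega>u)$.

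Let $\Omega'$ be the concentric cube of side $L-2\sqrt L$. On $\Omega'$, the difference $Z^\Omega-Z^{\mathbb R^d}$ and its derivatives up to order $d$ have standard deviation $O(e^{-cL})$. By Sobolev's inequality, the supremum of its absolute value is less than $1/L$ with probability tending to one.

The field $Z^{\mathbb R^d}$ is stationary and Gaussian, with correlation $e^{-|\theta-\theta'|^2/2}$. For this field, the probability of no exceedance on a growing cube tends to $e^{-\lambda}$ whenever (3) tends to $\lambda$ (Bickel & Rosenblatt 1973b; Piterbarg 1996). We apply this result to $\Omega'$ at the threshold $u+1/L$. ∎

It follows that the leading coefficient $2$ in (25) is also optimal. For white noise, the probability in (24) is of order $A_\ell u^de^{-u^2/2}$ at high thresholds (Siegmund & Worsley 1995). We do not know whether the additional factor $\sqrt{\ln A_\ell}$ is needed.

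### 3.3. Behavior for other weight functions

**Theorem 3.**

*(a) Let $w=e^{-V}$, where $V\in C^2(\mathbb R^d)$ is a non-decreasing function of $|x|$ whose Hessian satisfies $\nabla^2V\le2I/\ell^2$. Under Hypotheses 1 and 2, $P(M>u)\le C\mathcal E(u)$ for all $u\ge4$.*

*(b) Let $w\ge0$ be measurable and not almost everywhere zero. Suppose that $w(x)e^{A|x|^2}$ is bounded for every $A$. Then for every $H>0$, every sufficiently large cube $\Omega$, and every sufficiently large $u$ (depending on $\Omega$), some catalog in $\Omega$ with errors $\pm1$ has*

$$P(M>u)\ge H\,|\Omega|\,u^{d-1}e^{-u^2/2}.$$

Part (a) includes the profiles $(1+|x|^2/\beta\ell^2)^{-\beta}$ with $\beta>0$. Part (b) includes the top-hat and every other bounded weight of compact support.

*Proof of (a).* Set $\ell=1$, and define

$$\Lambda=\tfrac14\ln\sum_n\epsilon_n^2w^2(\theta-x_n)+\tfrac12|\theta|^2,\qquad g=\sum_n\nabla a_n\nabla a_n^{\mathsf T}.$$

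Differentiation gives

$$\nabla\Lambda=\sum_np_n\bigl[\theta-\tfrac12\nabla V(\theta-x_n)\bigr],\qquad\nabla^2\Lambda=g+I-\tfrac12\sum_np_n\nabla^2V(\theta-x_n)\ge g.$$

The radial derivative of $V$ lies between $0$ and $2|x|$. Each bracket in the first sum therefore lies on the segment from $\theta$ to $x_n$.

The map $z=(\theta+\nabla\Lambda)/2$ is the gradient of a strongly convex function. It is thus a diffeomorphism of $\mathbb R^d$, and it sends $\Omega$ into itself. Since $[(I+\nabla^2\Lambda)/2]^2\ge\nabla^2\Lambda\ge g$, the vector $a$ is a 1-Lipschitz function of $z$. Hence $\mathcal P(a(\Omega),\delta)\le C|\Omega|\delta^{-d}$ for $\delta\le1$, and (6) applies. ∎

*Proof of (b).* We show that an exponential density gradient can make the weight arbitrarily narrow. The function $\Gamma(b)=\ln\int w^2(y)e^{b\cdot y}\,\mathrm dy$ is smooth and satisfies $\Gamma(b)\le o(|b|^2)$. Its Laplacian is the total variance of the probability density $k_b(y)\propto w^2(y)e^{b\cdot y}$.

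Fix $\delta>0$. If this variance were at least $\delta^2$ for all $b$, the spherical averages of $\Gamma$ would grow quadratically. We can therefore choose $b$ for which it is less than $\delta^2$.

Let $\Omega=[-2L,2L]^d$, and draw a Poisson catalog with density $\rho_0e^{-b\cdot x}$. As $\rho_0\to\infty$, the finite-dimensional distributions of $Z$ on $[-L,L]^d$ converge to those of a Gaussian field. Its correlations are the scalar products of the non-negative unit vectors $a(\theta)\in L^2(\Omega)$ given by $a(\theta)^2\propto k_b(\theta-x)$.

Let $m(\theta)$ and $v(\theta)$ be the mean and total variance of the density $a(\theta)^2$. The restriction to $\Omega$ truncates $k_b(y)$ only at $|y|\ge L$, where it is $O(e^{-|y|^2})$. For large $L$ we therefore have $v\le\delta^2$ on $[-L,L]^d$, and $m(\theta)-\theta$ is $\frac12$-Lipschitz there. Equation (26), with integrals in place of sums, gives

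$$\|a(\theta)-a(\theta')\|^2\ge\tfrac1{17}\min\bigl(1,|\theta-\theta'|^2/\delta^2\bigr).$$

Take a grid of spacing $K\delta/u$ in $[-L,L]^d$, with $n$ points. By considering the sum of the Gaussian field at two grid points, we see that both values exceed $u$ with probability at most

$$\Psi(u)\exp\bigl(-u^2\|a(\theta)-a(\theta')\|^2/8\bigr).$$

For fixed $\theta$, the exponentials with $\theta'\ne\theta$ add up to at most

$$\sum_{j\in\mathbb Z^d\setminus\{0\}}e^{-K^2|j|^2/136}+ne^{-u^2/136}.$$

This is less than $1$ for a suitable $K=K(d)$ and all large $u$. By Bonferroni's inequality, the Gaussian field exceeds $u$ on the grid with probability at least

$$\tfrac12 n\Psi(u)\ge c\,\delta^{-d}\,|\Omega|\,u^{d-1}e^{-u^2/2}.$$

For large $\rho_0$, at least half of this value is reached by the Poisson catalog, and hence by one of its realizations. Since $\delta$ is arbitrary, the claim follows. ∎

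## 4. Conclusion

We have bounded the probability of a false peak in a self-normalized map with Gaussian weights. On a convex field that contains a ball of radius $\ell$, and with independent symmetric errors, clustering, masks, and heavy tails cannot raise this probability above the homogeneous Gaussian value by more than a factor that tends to one at high thresholds. A similar guarantee, with the optimal leading term in the threshold, holds when the smoothing length is chosen from the data. Weights that decay faster than all Gaussians admit no uniform bound of the order of (3).

The proof gives no explicit rate for $\xi_d(u)$, so Theorem 1 should be read as an asymptotic statement. The results also concern non-negative weights applied directly to the measurements. They do not cover compensated filters or the non-local inversion from shear to mass.

## Appendix A: Sums of random signs

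### A.1. A single sum

Let $a$ be a unit vector and let $u\ge1$. Put

$$\alpha=ua,\qquad X=\alpha\cdot s-u^2,\qquad\Delta=\sum_n\bigl(\tfrac12\alpha_n^2-\ln\cosh\alpha_n\bigr)\ge c\sum_n\min(\alpha_n^4,\alpha_n^2).$$

Let $\tilde P$ be the law with density $e^{\alpha\cdot s}/\prod_n\cosh\alpha_n$ with respect to $P$. Under $\tilde P$ the signs are independent, with means $\tanh\alpha_n$. For any event $\mathcal B$,

$$P(\mathcal B)=e^{-u^2/2-\Delta}\,\tilde{\mathrm E}\bigl[e^{-X};\mathcal B\bigr]. \tag{A.1}$$

We need the following refinement of an inequality of Pinelis (1994):

$$P(a\cdot s>u)\le Ce^{-\Delta/2}\,\Psi(u). \tag{A.2}$$

If $\sum_{|\alpha_n|>1}\alpha_n^2\ge u^2/2$, then $e^{-\Delta/2}\le C/u$, and (A.2) follows at once from (A.1).

Otherwise, the terms of $X$ with $|\alpha_n|\le1$ have total variance at least $cu^2$ under $\tilde P$, and each is bounded by $2$ after centering. We condition on the other terms and use the Berry–Esseen theorem. This gives $\tilde P(x\le X\le x+1)\le C/u$ for all $x$. Hence $\tilde{\mathrm E}[e^{-X};X>0]\le C/u$, and (A.2) follows again.

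### A.2. Proof of Lemma 1

We use chaining with increasing thresholds. For $j\ge0$, put $u_j=u-(2/3)^j/u$ and $h_j=(4/3)^j/3$.

Let $a$ and $a'$ be unit vectors with $|a-a'|\le2^{-j}/u$, and put $b=a+2^j(a-a')$. Then

$$|b|^2=1+(2^j+4^j)|a-a'|^2\le1+2/u^2.$$

If $a\cdot s>u_{j+1}$ and $a'\cdot s\le u_j$, then $b\cdot s>u+(h_j-1)/u$. This implies $b\cdot s/|b|>(u^2-4+h_j)^{1/2}$. By (A.2),

$$P\bigl(a\cdot s>u_{j+1},\ a'\cdot s\le u_j\bigr)\le C\,\Psi(u)\,e^{-h_j/2}. \tag{A.3}$$

Let $T_j$ be a maximal $2^{-j}/u$-separated subset of $T$. It has at most $Au^k2^{jk}$ elements, and every element of $T$ lies within $2^{-j}/u$ of it.

Suppose that $\sup_Ta\cdot s>u$ but $\max_{T_i}a\cdot s\le u_i$. For some $j\ge i$, the maximum over $T_j$ is then at most $u_j$, while the maximum over $T_{j+1}$ exceeds $u_{j+1}$. We pair each element of $T_{j+1}$ with a nearest element of $T_j$ and apply (A.3). The probability of this event is at most

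$$CAu^k\Psi(u)\sum_{j\ge i}2^{(j+1)k}e^{-h_j/2}. \tag{A.4}$$

The series converges. Taking $i=0$, and applying (A.2) to each element of $T_0$, gives (6).

For (7), choose $i$ so large that $(2/3)^i\le\gamma$ and that (A.4) is at most $\gamma Au^k\Psi(u)$. Set $\kappa=2^{-i}$, and repeat the argument with $T'$ in place of $T_i$. ∎

### A.3. Proof of Lemma 2

After passing to a subsequence, either $\|ua^0\|_4\to\infty$ or this norm stays bounded. In the first case $\|ua^j\|_4\to\infty$ for every $j$, because the $b^j$ are bounded. Then $\Delta\to\infty$ for each $a^j$, and (A.2) shows that the left-hand side of (8) is zero.

In the second case $\|a^0\|_\infty\to0$, and so $\|b^j\|_4\to0$. Fix $j$ and use the law $\tilde P$ with $\alpha=ua^j$; note that $\|\alpha\|_4$ is bounded. For $i<j$, put $c^i=b^i-b^j$ and $Y_i=c^i\cdot s$. The event that $j$ is the first index with $a^j\cdot s>u$ is

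$$\mathcal B_j=\{X>0,\ X+Y_i\le0\text{ for all }i<j\}.$$

We first find the limit of $(X/u,Y)$. Since the $a^i$ are unit vectors, $c^i\cdot\alpha=-|c^i|^2/2$. The bound $|\tanh x-x|\le|x|^3$ and Hölder's inequality give

$$\tilde{\mathrm E}X=O(1),\qquad\tilde{\mathrm E}Y_i=-\tfrac12|c^i|^2+O\bigl(\|c^i\|_4\|\alpha\|_4^3\bigr).$$

For $c$ and $c'$ among $a^j$ and the $c^i$, the covariance of $c\cdot s$ and $c'\cdot s$ is $c\cdot c'+O(\|c\|_4\|c'\|_4\|\alpha\|_4^2)$. All coefficients tend to zero uniformly, and $a^j\cdot c^i\to0$. By Lindeberg's theorem, $(X/u,Y)$ converges in distribution to a standard normal variable together with an independent vector

$$Y_i^*=(\beta_i-\beta_j)\cdot W-\tfrac12|\beta_i-\beta_j|^2,$$

where $W$ is standard normal in $\mathbb R^d$.

Equation (A.1) requires a local version of this limit, which we obtain by the Fourier method in Breiman (1968). Let $\chi(t,\lambda)=\tilde{\mathrm E}\,e^{\mathrm itX/u+\mathrm i\lambda\cdot Y}$. Then

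$$|\chi|^2=\prod_n\Bigl(1-\frac{\sin^2\psi_n}{\cosh^2\alpha_n}\Bigr),\qquad\psi_n=\frac{t\alpha_n}u+\sum_i\lambda_ic_n^i.$$

Fix $\lambda$ and $K\ge1$, and let $|t|\le Ku$. We keep only the factors with $|\alpha_n|\le1/(2K)$. For large $u$ these have $|\psi_n|\le1$. The discarded indices contribute at most $4K^2\|\alpha\|_4^4/u^2\to0$ to $\sum_n\alpha_n^2/u^2=1$. The retained indices thus satisfy $\sum\psi_n^2\ge t^2/4-O(1)$, and

$$|\chi(t,\lambda)|=O\bigl(e^{-ct^2}\bigr)\qquad\text{for }|t|\le Ku. \tag{A.5}$$

Now consider the integrable function

$$F(x)=\frac{\sin^2x}{x^2}+\frac{\cos^2x}{(x-\pi/2)^2}\ge\frac c{1+x^2}.$$

It has the form $F(x)=\int\hat F(y)e^{\mathrm ixy}\,\mathrm dy$, with $\hat F$ continuous and supported in $[-2,2]$. For fixed $\sigma$ and $\lambda$, Eq. (A.5) and dominated convergence give

$$\begin{aligned}
\sqrt{2\pi}\,u\,\tilde{\mathrm E}\bigl[F(X)e^{\mathrm i\sigma X+\mathrm i\lambda\cdot Y}\bigr]&=\sqrt{2\pi}\int\hat F(t/u-\sigma)\,\chi(t,\lambda)\,\mathrm dt\\
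&\longrightarrow\int F(x)e^{\mathrm i\sigma x}\,\mathrm dx\;\mathrm E\,e^{\mathrm i\lambda\cdot Y^*}.
\end{aligned}$$

By Lévy's continuity theorem, the finite measures $\sqrt{2\pi}\,uF(x)\tilde P(X\in\mathrm dx,Y\in\mathrm dy)$ converge weakly to $F(x)\,\mathrm dx\,P(Y^*\in\mathrm dy)$.

Consider the function equal to $e^{-x}/F(x)$ on the closed set $\{x\ge0,\ x+y_i\le0\text{ for }i<j\}$, and to zero elsewhere. It is bounded and upper semicontinuous. We integrate it against these measures and use (A.1), together with $\Delta\ge0$ and $\Psi(u)\sim e^{-u^2/2}/(\sqrt{2\pi}\,u)$. This gives

$$\limsup\frac{P(\mathcal B_j)}{\Psi(u)}\le\mathrm E\Bigl(1-\max_{i<j}e^{Y_i^*}\Bigr)_+=\mathrm E\Bigl(R_j-\max_{i<j}R_i\Bigr)_+.$$

Here $R_i=\exp(\beta_i\cdot W-|\beta_i|^2/2)$, an empty maximum is zero, and the equality follows from shifting $W$ by $\beta_j$. The sum over $j$ telescopes to $\mathrm E\max_jR_j$, which is the right-hand side of (8). ∎
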